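\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bx}{{\bf x}}
\newcommand{\p}{\partial}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\title{One random bit of forward-process noise suffices\\ for the exact noise predictor in\\ denoising diffusion probabilistic models (DDPMs)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise predictor of a denoising diffusion probabilistic model (DDPM) is a conditional average of the forward-process noise, and for independent Gaussian noise it gives the score at every noise level. We determine how much randomness this identity requires. In dimension $d\ge3$, for every lower semicontinuous data density, there is a map $N$ such that the noise $\pm N(\Bx_0)$, with one fair random sign, yields exactly the marginals, the noise predictor and the training objective of the DDPM, at all noise levels simultaneously. Without the sign this is never possible. In the plane one sign is not always enough, and for singular data no discrete noise works. For every $m$ and every $d\ge2$, we also characterize, within $\log_2(m+2)$ bits, the least entropy of a noise that preserves the posterior moments up to order $m$. In particular, the score costs one bit, while the score together with the posterior covariance costs $\log_2d+O(1)$ bits.
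\end{abstract}

\section{Introduction}

A denoising diffusion probabilistic model (DDPM) \cite{Ho} corrupts a data point $\Bx_0\in\R^d$ with independent Gaussian noise and trains a predictor $\epsilon_\theta(\Bx_t,t)$ to recover that noise. Its samplers rest on the identity
\begin{equation}\label{fund}
\nabla_{\Bx_t}\log q(\Bx_t)=-\frac1{\sqrt{1-\bar\alpha_t}}\,\epsilon_\theta(\Bx_t,t),
\end{equation}
a form of Tweedie's formula; see \cite{Efron,Vincent}. Yun \cite{Yun} asked what the forward-process noise contributes to the predictor and why the result is precisely the score. The answer there has two steps. The optimal predictor is the conditional mean of the noise, and this mean gives the score because $q(\Bx_t|\Bx_0)$ is Gaussian. The first step holds for any noise, including the data-dependent noises used in flow matching \cite{Pool}. The second step uses $d$ fresh Gaussian variables for each data point. Whether diffusion models need randomness at all has been questioned on experimental grounds \cite{Cold}.

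Here we find how much randomness the second step needs. A noise that is independent of the data and satisfies \eqref{fund} must be Gaussian; see \cite{Deng} for the effect of pseudorandom substitutes. For dependent noise, the closest earlier work concerns the recovery of a coupling from its flow matching field. Korotin and Pammer \cite{KP} proved uniqueness in dimension one and among Gaussian couplings, and identifiability is studied further in \cite{When}. In \cite[Appendix A.2]{CSS}, uniqueness is disproved for $d\ge2$ by a small smooth perturbation of two independent Gaussian vectors. That perturbation leaves the noise with a positive conditional density. We show that the conditional law can be reduced to two points.

We first fix the definitions. Let $q$ be the law of $\Bx_0$; the same letter denotes its density when there is one. Let $\gamma_n$ be the standard Gaussian density on $\R^n$, and let $Z\sim\gamma_d$ be independent of $\Bx_0$. A \emph{forward noise} is any square-integrable random vector $\epsilon\in\R^d$ defined jointly with $\Bx_0$. For each noise level $\bar\alpha_t\in(0,1)$, put
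$$\Bx_t=\sqrt{\bar\alpha_t}\,\Bx_0+\sqrt{1-\bar\alpha_t}\,\epsilon .$$
One joint law of $(\Bx_0,\epsilon)$ is used for all levels. As in \cite{Yun}, $\epsilon_\theta(\cdot,t)$ is the minimizer of $\E|\epsilon-f(\Bx_t)|^2$ over all Borel maps $f$, so that $\epsilon_\theta(\Bx_t,t)=\E[\epsilon\,|\,\Bx_t]$.

For an integer $m\ge1$, we say that $\epsilon$ is \emph{exact to order $m$} if
\begin{equation}\label{exact}
\E\big[P(\epsilon)\,\phi(a\Bx_0+b\epsilon)\big]=\E\big[P(Z)\,\phi(a\Bx_0+bZ)\big]
\end{equation}
for all $a,b>0$, all bounded Borel functions $\phi$, and all polynomials $P$ of degree at most $m$. This means that, at every level, the law of $\Bx_t$ and the posterior moments up to order $m$ are those of the DDPM. Exactness to order $1$ is equivalent to the validity of \eqref{fund} at all levels (Lemma \ref{equiv}). Order $2$ adds the posterior covariance, and larger $m$ adds the higher Tweedie identities \cite{Meng}.

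\begin{thm}\label{main}
Let $d\ge3$, and let $\Bx_0$ have a lower semicontinuous density. Let $S$ be uniform on $\{-1,1\}$ and independent of $\Bx_0$. Then there is a Borel map $N:\R^d\to\R^d$ such that
$$\epsilon=S\,N(\Bx_0)$$
has law $\gamma_d$ and is exact to order $1$. In particular, for every $\bar\alpha_t\in(0,1)$, the variable $\Bx_t$ has the DDPM marginal and \eqref{fund} holds.
\end{thm}

Section 2 contains the proof. No moment condition is imposed on the data. The hypothesis covers every density that is continuous almost everywhere, and hence any data set after uniform dequantization or Gaussian smoothing.

One case can be checked by hand. Let $d$ be even, $\Bx_0\sim\gamma_d$ and $N(x)=Qx$, where $Q$ is orthogonal and antisymmetric. With $a=\sqrt{\bar\alpha_t}$ and $b=\sqrt{1-\bar\alpha_t}$, the vector $\Bx_t=(aI+bSQ)\Bx_0$ is standard Gaussian and independent of $S$. Since $\epsilon=(bI+aSQ)\Bx_t$, we get $\epsilon_\theta(\Bx_t,t)=b\Bx_t$, which is \eqref{fund}.

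The theorem preserves the loss of every predictor, and not only the optimal one. It therefore applies to any network architecture.

\begin{cor}\label{loss}
For the noise of Theorem \ref{main}, every $\bar\alpha_t\in(0,1)$ and every Borel map $f:\R^d\to\R^d$,
$$\E\,|\epsilon-f(\Bx_t)|^2=\E\,\big|Z-f\big(\sqrt{\bar\alpha_t}\,\Bx_0+\sqrt{1-\bar\alpha_t}\,Z\big)\big|^2 .$$
\end{cor}

\begin{proof}[Proof of Corollary \ref{loss}]
The two arguments of $f$ have the same law. If $f$ is not square integrable for this law, both sides are infinite. Otherwise the left side equals
$$d-2\,\E[f(\Bx_t)\cdot\epsilon_\theta(\Bx_t,t)]+\E|f(\Bx_t)|^2 .$$
By \eqref{exact}, each term is unchanged when $\epsilon$ is replaced by $Z$.
\end{proof}

We next measure the randomness required at any order. Logarithms are to base $2$. Let $H(\nu)$ be the Shannon entropy of a probability measure $\nu$, with $H(\nu)=\infty$ unless $\nu$ is purely atomic. Write $\nu_x$ for the law of $\epsilon$ given $\Bx_0=x$, and set
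$$R_m(q)=\inf\big\{\E H(\nu_{\Bx_0}):\ \epsilon\text{ is exact to order }m\big\}.$$
We compare this with a quantity that involves neither the data nor the noise levels. Let $\mu$ be a probability measure on $\R^n$ with all moments finite. A \emph{random cubature} of degree $m$ for $\mu$ is a random probability measure $\nu$ such that $\E\nu=\mu$ and, almost surely, $\nu$ has the same moments as $\mu$ up to order $m$. Let $h_m(\mu)$ be the infimum of $\E H(\nu)$ over all such $\nu$.

\begin{thm}\label{entropy}
Let $d\ge2$ and $m\ge1$, and let $\Bx_0$ have a lower semicontinuous density. Then
\begin{equation}\label{sandwich}
h_m(\gamma_d)\le R_m(q)\le h_m(\gamma_{d-1})+h_m(\gamma_1)\le h_m(\gamma_d)+\log(m+2).
\end{equation}
For $d=2$ we have $R_1(q)\le2$. For $d\ge3$, with constants independent of $q$ and $d$,
\begin{align*}
&1-\log\big(1+\sqrt{2/d}\,\big)\le R_1(q)\le1,\\
&R_m(q)=\lfloor m/2\rfloor\log d+O(1)&&\text{for }2\le m\le5,\\
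&\lfloor m/2\rfloor\log d-C_m\le R_m(q)\le m\log d+C_m&&\text{for all }m.
\end{align*}
\end{thm}

This is proved in Section 3. The lower bound in \eqref{sandwich} uses only the two limits $\bar\alpha_t\to0$ and $\bar\alpha_t\to1$. Thus all the intermediate levels together cost at most $\log(m+2)$ further bits.

The last theorem, proved in Section 4, shows that Theorem \ref{main} is sharp in the number of noise vectors and in the dimension. It also shows that some regularity of the data is necessary, and that $N$ cannot in general be regular.

\begin{thm}\label{rigid}
Let $q$ be any probability measure on $\R^d$, and let $\epsilon$ be exact to order $1$.
\begin{enumerate}
\item[(a)] For $q$-almost every $x$, the measure $\nu_x$ is not a point mass.
\item[(b)] If $d=1$, or if the support of $q$ is compact and totally disconnected, then $\epsilon$ is standard Gaussian and independent of $\Bx_0$.
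\item[(c)] If $d=2$ and $q$ is uniform on a set of finite positive area, then with positive probability the support of $\nu_{\Bx_0}$ has more than two points.
\item[(d)] Let $q^s$ be the singular part of $q$ with respect to Lebesgue measure. For $q^s$-almost every $x$ there is a unit vector $\xi$ such that $\xi\cdot\epsilon$ is standard Gaussian given $\Bx_0=x$. In particular, $R_1(q)=\infty$ if $q^s\neq0$.
\item[(e)] If $W\subset\R^d$ is open and $\epsilon$ is essentially bounded on the event $\{\Bx_0\in W\}$, then $q$ has a real analytic density in $W$.
\end{enumerate}
\end{thm}

Under an exponential moment assumption, the case $d=1$ of (b) is contained in \cite[Theorem 1]{KP}. The other case applies to the uniform law on a Cantor set of positive volume. Hence absolute continuity alone would not suffice in Theorems \ref{main} and \ref{entropy}.

Our constructions use John's ultrahyperbolic operator \cite{John}, whose square gives the perturbation in \cite{CSS}. We combine it with the Baire category method for differential inclusions \cite{DM}, and with plane waves localized through a potential, as in De Lellis and Sz\'ekelyhidi \cite{DS}. The results are existence statements at the population level. The map $N$ depends on $q$, and we give no efficient way to compute it. We also do not determine the growth constant of $h_m(\gamma_d)$ for $m\ge6$.

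\section{Proof of Theorem \ref{main}}

We start with the relation between \eqref{fund} and \eqref{exact}. If $q_t$ is the law of $\Bx_t$, we read \eqref{fund} as the equality of distributions $\sqrt{1-\bar\alpha_t}\,\nabla q_t=-\epsilon_\theta(\cdot,t)\,q_t$. Put $\hat q(\xi)=\E e^{i\xi\cdot\Bx_0}$.

\begin{lem}\label{equiv}
For any data law, \eqref{fund} holds at all levels if and only if $\epsilon$ is exact to order $1$. If $\epsilon$ is exact to order $m$, then
\begin{equation}\label{ends}
\epsilon\sim\gamma_d,\qquad \E[P(\epsilon)\,|\,\Bx_0]=\E P(Z)\quad\text{whenever }\deg P\le m.
\end{equation}
\end{lem}

\begin{proof}
Let $\sigma=\sqrt{(1-\bar\alpha_t)/\bar\alpha_t}$ and $\Phi(\sigma,\xi)=\E e^{i\xi\cdot(\Bx_0+\sigma\epsilon)}$. The Fourier transform of \eqref{fund} is
\begin{equation}\label{fourier1}
\E\big[\epsilon\,e^{i\xi\cdot(\Bx_0+\sigma\epsilon)}\big]=i\sigma\xi\,\Phi(\sigma,\xi).
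\end{equation}
If this holds for all $\sigma>0$, then $\p_\sigma\Phi=-\sigma|\xi|^2\Phi$, and so
\begin{equation}\label{fourier0}
\Phi(\sigma,\xi)=\hat q(\xi)\,e^{-\sigma^2|\xi|^2/2}.
\end{equation}
The pair \eqref{fourier1}, \eqref{fourier0} is the Fourier form of \eqref{exact} for $m=1$. This proves the equivalence. To get \eqref{ends}, take $\phi$ bounded and continuous in \eqref{exact}. First let $a\to0$ with $b=1$ and $P=1$, and then let $b\to0$ with $a=1$.
\end{proof}

In the rest of this section and in Section 3, $q$ is a lower semicontinuous density, and $U=\{q>0\}$, which is open. We use two elementary facts. A positive lower semicontinuous function is bounded below by a positive constant on each compact set. A nonnegative one is an increasing limit of nonnegative smooth functions with compact support in its positivity set.

Write $(x,v)$ for the value of $(\Bx_0,\epsilon)$. The couplings of $q$ and $\gamma_d$ form a compact metrizable space in the weak topology. Let $\Ecal_m$ be the subset of couplings that are exact to order $m$. It is closed, because \eqref{exact} need only be tested on bounded continuous $\phi$, and the fixed Gaussian marginal makes $P(v)$ uniformly integrable. We identify an absolutely continuous coupling with its density.

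Call $G\in C_c^\infty(\R^{2d})$ \emph{$m$-null} if
$$\iint G(x,v)\,P(v)\,\phi(ax+bv)\,dx\,dv=0$$
for all real $a,b$, all smooth $\phi$, and all $P$ of degree at most $m$. If $F\in\Ecal_m$, $G$ is $m$-null and $F+G\ge0$, then $F+G\in\Ecal_m$. If $G$ is $m$-null, so is $G(x,-v)$.

\begin{lem}\label{wave}
Let $\xi$ be a unit vector, and let $e_0,\dots,e_m$ be orthogonal to $\xi$. Let $p,A\in C_c^\infty(\R^d)$, and let $\omega$ be a smooth periodic function on $\R$ with mean zero. For each $\lambda\ge1$ there is an $m$-null function
\begin{equation}\label{Glambda}
G_\lambda(x,v)=p(x)\,\omega(\lambda\xi\cdot x)\,\p_{e_0}\cdots\p_{e_m}A(v)+\sum_{|\beta|=m+1}c_{\beta,\lambda}(x)\,\p^\beta A(v),
\end{equation}
where the $c_{\beta,\lambda}$ are smooth, supported in $\supp p$, and uniformly $O(1/\lambda)$. In particular, $G_\lambda\to0$ weakly as $\lambda\to\infty$.
\end{lem}

\begin{proof}
Consider the formally self-adjoint operators
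$$J_e=(\xi\cdot\nabla_x)(e\cdot\nabla_v)-(e\cdot\nabla_x)(\xi\cdot\nabla_v).$$
When $J_e$ acts on a test function, the second derivatives of $\phi$ cancel:
$$J_e\big[P(v)\phi(ax+bv)\big]=a\,\p_eP(v)\,(\p_\xi\phi)(ax+bv)-a\,\p_\xi P(v)\,(\p_e\phi)(ax+bv).$$
Thus $J_e$ lowers the degree of $P$, and a product of $m+1$ such operators annihilates all the test functions. Choose a periodic $\Omega$ with $\Omega^{(m+1)}=\omega$, and set
$$G_\lambda=\lambda^{-m-1}J_{e_0}\cdots J_{e_m}\big[p(x)\,\Omega(\lambda\xi\cdot x)\,A(v)\big].$$
Integration by parts shows that $G_\lambda$ is $m$-null. Each term in its expansion has $m+1$ derivatives in $v$ and $m+1$ derivatives in $x$. A term is $O(1/\lambda)$ unless all the $x$-derivatives fall on $\Omega(\lambda\xi\cdot x)$. Since $e_j\cdot\xi=0$, the only nonzero term of that kind is the first term of \eqref{Glambda}. Weak convergence follows from the Riemann--Lebesgue lemma.
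\end{proof}

We now prove the theorem. The idea is that two antipodal pairs of noise vectors always lie in a common hyperplane when $d\ge3$. Lemma \ref{wave} then lets us exchange probability between any two such pairs.

Let $\Scal$ be the set of densities $F=q(x)\gamma_d(v)+G(x,v)$ such that $G\in C_c^\infty(U\times\R^d)$ is $1$-null and even in $v$, and $F>0$ on $U\times\R^d$. Its closure $\overline\Scal$ is a nonempty compact subset of $\Ecal_1$. All elements of $\overline\Scal$ are invariant under $v\mapsto-v$. Define
$$\Dcal(\pi)=\inf_N\int\min\{1,\,|v-N(x)|,\,|v+N(x)|\}\,d\pi(x,v),$$
where $N$ runs over Borel maps. Every Borel map is a $q$-almost everywhere limit of continuous maps, so the infimum may be restricted to continuous $N$. Hence $\Dcal$ is upper semicontinuous. Fix $F\in\Scal$, an open neighborhood $\Ocal$ of $F$, and $\delta\in(0,1)$. We shall find $F'\in\Scal\cap\Ocal$ with $\Dcal(F')\le3\delta$.

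\medskip\noindent\emph{Step 1: reduction to finitely many pairs.}
We claim that there are an even smooth probability density $\psi$ supported in $\{|v|\le\delta\}$, points $v_1,\dots,v_L$, and nonnegative $p_1,\dots,p_L\in C_c^\infty(U)$ such that
\begin{equation}\label{below}
F(x,v)>\sum_kp_k(x)\Psi_k(v)\quad\text{on }U\times\R^d,\qquad\int\sum_kp_k>1-\delta,
\end{equation}
where $\Psi_k(v)=\frac12[\psi(v-v_k)+\psi(v+v_k)]$.

Choose $F_1\in C_c^\infty(U\times\R^d)$, even in $v$, with $0\le F_1<F$ on $U\times\R^d$ and $\iint F_1>1-\delta$. If $\psi$ has small support, then $\int F_1(x,w)\psi(v-w)\,dw$ is uniformly close to $F_1$. So are its fine Riemann sums $\sum_kp_k(x)\psi(v-v_k)$, and so are their even parts $\sum_kp_k\Psi_k$. All these functions are supported in a fixed compact subset of $U\times\R^d$, on which $F-F_1$ has a positive lower bound. This gives \eqref{below}.

\medskip\noindent\emph{Step 2: exchange between two pairs.}
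Put $\bar p=\sum_kp_k$ and $M=\max\bar p$. Call a tuple $(p'_k)$ of nonnegative functions in $C_c^\infty(U)$ \emph{attainable} if $\sum_kp'_k=\bar p$ and some $F'\in\Scal\cap\Ocal$ satisfies $F'>\sum_kp'_k\Psi_k$ on $U\times\R^d$. The tuple $(p_k)$ is attainable.

Take an attainable tuple, a corresponding $F'$, and indices $i\ne j$. Set $u=(v_i+v_j)/2$ and $w=(v_i-v_j)/2$. Then
$$\Psi_i-\Psi_j=\p_u\p_wA,\qquad A(v)=\frac12\int_{-1}^1\!\int_{-1}^1\psi(v+su+s'w)\,ds\,ds' .$$
As $d\ge3$, there is a unit vector $\xi$ orthogonal to $u$ and $w$. Let $\rho=p'_ip'_j/M$, so that $0\le\rho\le\min(p'_i,p'_j)$. Apply Lemma \ref{wave} and take the even part in $v$. We obtain an even $1$-null function
$$G_\lambda=\rho(x)\cos(\lambda\xi\cdot x)\,(\Psi_i-\Psi_j)(v)+O(1/\lambda),$$
whose error term is supported in a fixed compact subset of $U\times\R^d$. Define
$$p''_i=p'_i+\rho\cos(\lambda\xi\cdot x),\qquad p''_j=p'_j-\rho\cos(\lambda\xi\cdot x),$$
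and $p''_k=p'_k$ for the other indices. These functions are nonnegative and sum to $\bar p$. Moreover,
$$F'+G_\lambda-\sum_kp''_k\Psi_k=\Big(F'-\sum_kp'_k\Psi_k\Big)+O(1/\lambda).$$
The bracket has a positive lower bound on the fixed compact set. For large $\lambda$, therefore, $F'+G_\lambda\in\Scal\cap\Ocal$ and $(p''_k)$ is attainable. By the Riemann--Lebesgue lemma,
\begin{equation}\label{gain}
\lim_{\lambda\to\infty}\int\sum_k(p''_k)^2=\int\sum_k(p'_k)^2+\frac1{M^2}\int(p'_ip'_j)^2 .
\end{equation}

\medskip\noindent\emph{Step 3: concentration on one pair.}
The quantity $\int\sum_k(p'_k)^2$ is at most $\int\bar p^{\,2}$. Take a sequence of attainable tuples along which it tends to its supremum. By \eqref{gain}, $\int(p'_ip'_j)^2\to0$ along this sequence for all $i\ne j$. H\"older's inequality on the compact set $\supp\bar p$ gives
$$\int\big(\bar p-\max_kp'_k\big)\le\sum_{i<j}\int\sqrt{p'_ip'_j}\longrightarrow0 .$$
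Choose a tuple for which the left side is below $\delta$, and a corresponding $F'$. Let $k(x)$ be the first index maximizing $p'_k(x)$, and let $N(x)=v_{k(x)}$. Then $F'$ dominates $p'_{k(x)}(x)\Psi_{k(x)}(v)$. This function has mass at least $1-2\delta$, and it vanishes unless $v$ is within $\delta$ of $\pm N(x)$. Hence $\Dcal(F')\le3\delta$.

\medskip\noindent\emph{Step 4: conclusion.}
Each set $\{\Dcal<1/n\}$ is now known to be open and dense in $\overline\Scal$. By Baire's theorem, some $\pi\in\overline\Scal$ has $\Dcal(\pi)=0$. Let $(\Bx_0,\epsilon)\sim\pi$. There are maps $N_n$ such that $N_n(\Bx_0)N_n(\Bx_0)^T\to\epsilon\epsilon^T$ in probability. Thus $\epsilon\epsilon^T$ is almost surely a Borel function of $\Bx_0$. This matrix determines the pair $\pm\epsilon$, and $\epsilon\ne0$ almost surely. Let $N(\Bx_0)$ be the member of the pair whose first nonzero coordinate is positive, and define $S$ by $\epsilon=SN(\Bx_0)$. Since $\pi$ is invariant under $v\mapsto-v$, the pairs $(\Bx_0,S)$ and $(\Bx_0,-S)$ have the same law. Hence $S$ is a fair sign independent of $\Bx_0$. As $\pi\in\Ecal_1$, the theorem follows. \qed

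\section{Proof of Theorem \ref{entropy}}

For $m\ge2$, or in the plane, Lemma \ref{wave} does not allow an exchange between two arbitrary cubatures. We instead divide the noise into two blocks of coordinates. Each block is made discrete by oscillations in a direction that belongs to the other block. The error terms destroy the product structure, so we must also control the entropy that they add.

Fix $m$ and write $h=h_m$. For $r\ge1$, partition $\R$ into the dyadic intervals of length $2^{-r}$ in $[-r,r)$ and two half-lines. Let $H_r(\nu)$ be the entropy of a measure $\nu$ on $\R^n$ with respect to the product partition. Then $H_r$ is bounded, concave, and continuous in total variation. It is additive over product measures, and $H_r(\nu)\uparrow H(\nu)$.

A \emph{profile} on $\R^n$ is a smooth probability density bounded by a constant multiple of $\gamma_n$.

\begin{lem}\label{cub}
Let $D=\binom{n+m}{m}$, and consider probability measures on $\R^n$ with all moments finite.
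\begin{enumerate}
\item[(i)] The infimum defining $h(\mu)$ may be restricted to random cubatures supported on at most $D+1$ points. In particular, $h(\mu)\le\log(D+1)$.
\item[(ii)] If densities $f_j$ converge to $f$ in $L^1$, then $\limsup_jh(f_j)\le h(f)$.
\item[(iii)] Let $f$ be a compactly supported profile, $r\ge1$ and $\tau>0$. Then $f=\sum_lw_lf_l$ is a finite convex combination of compactly supported profiles that have the same moments as $f$ up to order $m$ and satisfy
\begin{equation}\label{split}
\sum_lw_lh(f_l)<h(f)+\tau,\qquad\sum_lw_lH_r(f_l)<h(f)+\tau .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\rho(v)=(1+|v|^2)^m$. On the one-point compactification of $\R^n$, consider the positive measures $\vartheta$ of total mass $\int\rho\,d\mu$ such that $\int(P/\rho)\,d\vartheta=\int P\,d\mu$ whenever $\deg P\le m$. They form a compact metrizable convex set defined by $D+1$ linear constraints. An extreme point is supported on at most $D+1$ points. Indeed, otherwise it has $D+2$ disjoint pieces of positive mass, whose weights can be perturbed in both directions without changing the constraints. By Choquet's theorem, $\rho\mu$ is a mixture of extreme points, and almost all of them have no mass at infinity. Dividing by $\rho$ gives a random cubature for $\mu$ on at most $D+1$ points.

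Given any random cubature, apply this construction to each of its realizations. The choice can be made measurably by the Jankov--von Neumann selection theorem. By concavity, the expected entropy does not increase.

(ii) Let $\nu$ be a finitely supported random cubature for $f$, and fix $s\in(0,1)$. The sets $B_j=\{f_j<(1-s)f\}$ satisfy
$$\E\nu(B_j)=\int_{B_j}f\le s^{-1}\|f-f_j\|_1\longrightarrow0.$$
The smallest atom of $\nu$ has positive mass, so the events $A_j=\{\nu(B_j)=0\}$ have probability tending to one. The measure $g_j=(1-s)\E[\nu1_{A_j}]$ is at most $f_j$, and its mass $s_j$ tends to $1-s$.

Let $\nu'$ have the law of $\nu$ given $A_j$. Let $\nu''$ be a random cubature for $(f_j-g_j)/(1-s_j)$ as in (i). Then $s_j\nu'+(1-s_j)\nu''$ has mean $f_j$, and its moments up to order $m$ are not random. It is therefore a random cubature for $f_j$, and
$$h(f_j)\le\E H(\nu)+(1-s_j)\log(D+1)-s_j\log s_j-(1-s_j)\log(1-s_j).$$
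Let $j\to\infty$, then $s\to0$, and take the infimum over $\nu$.

(iii) Choose a random cubature $\nu$ for $f$ with $\E H(\nu)<h(f)+\tau$. Let $\mathcal F_j$ be increasing finite $\sigma$-fields generating $\sigma(\nu)$. For a given $j$, let $A_l$ be the atoms of $\mathcal F_j$ with probability $w_l>0$, and put $f_l=\E[\nu\,|\,A_l]$. Given $A_l$, the measure $\nu$ is a random cubature for $f_l$. This proves the first inequality in \eqref{split} and the equality of moments. By martingale convergence,
$$\sum_lw_lH_r(f_l)=\E H_r(\E[\nu\,|\,\mathcal F_j])\longrightarrow\E H_r(\nu)\le\E H(\nu).$$
So the second inequality holds for some large $j$, which we fix.

It remains to make the $f_l$ smooth. Write $f_l=(1+u_l)f$, where $u_l$ is bounded, $u_l\ge-1$, and $\sum_lw_lu_l=0$ on $\R^n$. Let $\Pi$ be the orthogonal projection in $L^2(f)$ onto the polynomials of degree at most $m$. Then $\Pi u_l=0$. Let $\tilde u_l$ be the convolutions of the $u_l$ with one mollifier, and for $s\in(0,1)$ set
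$$\tilde f_l=\big[1+(1-s)(\tilde u_l-\Pi\tilde u_l)\big]f .$$
These functions are smooth and compactly supported. They have the moments of $f$ up to order $m$, and $\sum_lw_l\tilde f_l=f$. As the mollifier shrinks, $\Pi\tilde u_l\to0$ uniformly on $\supp f$, so eventually $\tilde f_l\ge0$. Taking $s$ small and then the mollifier narrow makes $\tilde f_l$ arbitrarily close to $f_l$ in $L^1$. By (ii) and the continuity of $H_r$, the inequalities \eqref{split} persist.
\end{proof}

We also need the following standard fact.

\begin{lem}\label{moments}
If $u\in C_c^\infty(\R^n)$ has vanishing moments up to order $m$, then $u=\sum_{|\beta|=m+1}\p^\beta A_\beta$ with $A_\beta\in C_c^\infty(\R^n)$.
\end{lem}

\begin{proof}
Fix $\chi\in C_c^\infty(\R)$ with integral one. In one variable, $u-\chi\int u$ is the derivative of a function in $C_c^\infty$. Using this $m+1$ times in each variable gives
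$$u=\sum_{\beta\in\{0,\dots,m\}^n}c_\beta\,\p^\beta\chi^{\otimes n}+\sum_{i=1}^n\p_i^{m+1}A_i,\qquad A_i\in C_c^\infty(\R^n).$$
Integrating against $v^\beta$, in order of increasing $|\beta|$, shows that $c_\beta=0$ for $|\beta|\le m$.
\end{proof}

We now prove the middle inequality in \eqref{sandwich}. Write $v=(v',v'')\in\R\times\R^{d-1}$, and fix $c>h(\gamma_1)+h(\gamma_{d-1})$. A \emph{representation} of a probability density $F$ on $U\times\R^d$ is a finite sum
$$F(x,v)=\sum_{k=0}^Kp_k(x)\,f_k(v')\,g_k(v''),$$
where the weights $p_k\ge0$ are lower semicontinuous on $U$ and the factors $f_k,g_k$ are profiles. We require that $f_0=\gamma_1$, $g_0=\gamma_{d-1}$ and $p_0>0$ on $U$, and we call this term the \emph{reserve}. The \emph{cost} of the representation is
\begin{equation}\label{cost}
\Ccal=\int\eta(p_0,\dots,p_K)\,dx+\sum_k\big(h(f_k)+h(g_k)\big)\int p_k ,
\end{equation}
where $\eta(y)=\sum_ky_k\log\big(\sum_jy_j/y_k\big)$. The first term is the conditional entropy of the index $k$ given $\Bx_0$.

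The function $\eta$ is continuous, homogeneous of degree one, and unaffected by zero entries. For fixed $K$ and any $\tau>0$, it therefore satisfies
$$|\eta(y)-\eta(y')|\le\tau(|y|+|y'|)+C_{\tau,K}|y-y'| .$$
So, for fixed $K$, the first term of \eqref{cost} is uniformly continuous in the weights on bounded subsets of $L^1$.

In this section, $\Scal$ denotes the set of densities in $\Ecal_m$ that have a representation with $\Ccal<c$. It contains $q(x)\gamma_d(v)$. For $\pi\in\Ecal_m$, put $\Hcal_r(\pi)=\E H_r(\nu_{\Bx_0})$. By concavity and martingale convergence, this is the infimum over $j$ of the entropy of the level-$r$ cell of $\epsilon$ given the level-$j$ cell of $\Bx_0$. Each of these entropies is weakly continuous in $\pi$, since the cell boundaries are null sets. Hence $\Hcal_r$ is upper semicontinuous. For any representation of $F$, the chain rule for entropy gives
\begin{equation}\label{chain}
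\Hcal_r(F)\le\int\eta(p_0,\dots,p_K)\,dx+\sum_k\big(H_r(f_k)+H_r(g_k)\big)\int p_k .
\end{equation}

Fix $F\in\Scal$, an open neighborhood $\Ocal$ of $F$, and $r\ge1$. We shall find $F'\in\Scal\cap\Ocal$ with $\Hcal_r(F')<c$. Take a representation of $F$ and a number $c'$ with $\Ccal<c'<c$. Let $L_r$ be the number of level-$r$ cells in $\R^d$, and choose $\delta>0$ with $c'+\delta\log L_r<c$.

\medskip\noindent\emph{Step 1: truncation.}
Choose $\tilde p_k\in C_c^\infty(U)$ close to $p_k$ in $L^1$, with $0\le\tilde p_k\le p_k$ and $\tilde p_0<p_0$ on $U$. Separate off the terms $(p_k-\tilde p_k)f_kg_k$; the one with $k=0$ is the new reserve. In each term $\tilde p_kf_kg_k$, use smooth cutoffs to split both factors into a compactly supported part and a small tail. Expand, discard zero terms, and normalize the factors. We call a term \emph{active} if it is formed from $\tilde p_k$ and the two compactly supported parts.

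There are at most $5(K+1)$ terms. As the approximations improve, the weights and factors of the active terms converge in $L^1$ to the original ones, and the mass of the other terms tends to zero. By Lemma \ref{cub}(i) and (ii), we can arrange that $\Ccal<c'$ and that the active terms have total mass greater than $1-\delta$.

We shall treat the factors of the active terms one at a time, and \emph{mark} the factors that result. Let $\Ccal^*$ be the expression \eqref{cost} with $H_r$ in place of $h$ for every marked factor. At present nothing is marked, so
\begin{equation}\label{keep}
F\in\Ecal_m\cap\Ocal,\qquad\Ccal<c',\qquad\Ccal^*<c' .
\end{equation}

\medskip\noindent\emph{Step 2: splitting one factor.}
Let $p(x)f(v')g(v'')$ be an active term in which $f$ is unmarked. Take $f=\sum_lw_lf_l$ from Lemma \ref{cub}(iii), with a small $\tau$. Mollify the indicators of consecutive arcs of lengths $w_l$ in $\R/\mathbb Z$. This gives smooth $1$-periodic functions $\omega_l\ge0$ with
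$$\sum_l\omega_l=1,\qquad\int_0^1\omega_l=w_l,\qquad\int_0^1\eta\big((\omega_l(s))_l\big)\,ds<\tau .$$
Let $\xi$ be a coordinate direction of the second block. Replace the term $pfg$ by the terms
\begin{equation}\label{children}
p(x)\,\omega_l(\lambda\xi\cdot x)\,f_l(v')\,g(v'').
\end{equation}
We declare them active and mark the $f_l$. The factor $g$ keeps its status. The first term of the cost increases by $\int p(x)\,\eta((\omega_l(\lambda\xi\cdot x))_l)\,dx$, which is less than $\tau$ for large $\lambda$. By \eqref{split}, each of $\Ccal$ and $\Ccal^*$ then increases by less than $2\tau$.

\medskip\noindent\emph{Step 3: restoring exactness.}
The replacement \eqref{children} changes the density by
$$\sum_lp(x)\,\big(\omega_l(\lambda\xi\cdot x)-w_l\big)\,(f_l-f)(v')\,g(v'').$$
By Lemma \ref{moments}, each $(f_l-f)g$ is a finite sum of functions $\p^\beta_{v'}[A(v')g(v'')]$ with $|\beta|=m+1$. These derivatives are in directions orthogonal to $\xi$. By Lemma \ref{wave}, the change becomes $m$-null after we add a correction
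$$\sum_{j=1}^Jc_{j,\lambda}(x)\,u_j(v')\,z_j(v'').$$
Here $J$ and the functions $u_j,z_j\in C_c^\infty$ do not depend on $\lambda$. After rescaling, we may assume that $|u_j|\le\gamma_1$, $|z_j|\le\gamma_{d-1}$ and $|c_{j,\lambda}|\le\zeta/\lambda$, for a fixed nonnegative $\zeta\in C_c^\infty(U)$. We have the identity
\begin{equation}\label{absorb}
c_{j,\lambda}u_jz_j+\frac\zeta\lambda\,\gamma_1\gamma_{d-1}
=\sum_{s,s'=\pm1}\frac14\Big(\frac\zeta\lambda+ss'c_{j,\lambda}\Big)(\gamma_1+su_j)(\gamma_{d-1}+s'z_j).
\end{equation}
After normalization, each term on the right is a nonnegative smooth weight times two profiles. We can therefore add the correction by lowering the reserve weight to $p_0-J\zeta/\lambda$ and appending the $4J$ terms from \eqref{absorb}. These terms are inactive and unmarked. For large $\lambda$, the reserve weight stays positive on $U$.

The new density belongs to $\Ecal_m$, and it tends weakly to the previous density as $\lambda\to\infty$. The correction changes the weights by $O(1/\lambda)$ in $L^1$, and the number of terms does not depend on $\lambda$. By the uniform continuity noted above and the boundedness of $h$, it changes $\Ccal$ and $\Ccal^*$ by $o(1)$. Taking first $\tau$ small and then $\lambda$ large, we keep \eqref{keep}. The total mass of the active terms has not changed.

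\medskip\noindent\emph{Step 4: conclusion.}
Steps 2 and 3 apply equally with the two blocks exchanged. Apply them to the first factor of every active term, and then to the second factor of every resulting active term. After finitely many operations we reach a density $F'\in\Scal\cap\Ocal$ in which both factors of every active term are marked. The other terms have total mass less than $\delta$. By \eqref{chain},
$$\Hcal_r(F')\le\Ccal^*+\delta\log L_r<c .$$
Thus $\{\Hcal_r<c\}$ is open and dense in the compact set $\overline\Scal\subset\Ecal_m$ for every $r$. By Baire's theorem, some coupling lies in all these sets. For this coupling, $\E H(\nu_{\Bx_0})=\sup_r\Hcal_r\le c$. This proves the middle inequality in \eqref{sandwich}.

The first inequality holds because, by \eqref{ends}, $\nu_{\Bx_0}$ is a random cubature for $\gamma_d$ whenever $\epsilon$ is exact to order $m$. For the last inequality, projecting a cubature gives $h(\gamma_{d-1})\le h(\gamma_d)$, and Lemma \ref{cub}(i) gives $h(\gamma_1)\le\log(m+2)$.

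\medskip\noindent\emph{Step 5: the explicit bounds.}
For a standard Gaussian $Y\in\R$, the random cubature $\frac12(\delta_Y+\delta_{-Y})$ shows that $h_1(\gamma_1)\le1$. Hence $R_1(q)\le2$ when $d=2$. From now on let $d\ge3$.

Theorem \ref{main} gives $R_1(q)\le1$. Lemma \ref{cub}(i) and \eqref{sandwich} give $R_m(q)\le m\log d+C_m$. For $2\le m\le5$, take a positive cubature formula of degree $m$ on the unit sphere, with $L$ nodes. Rotate it by a Haar-distributed orthogonal matrix, and take the radius from an independent random cubature for the law of $|Z|$ on at most $m+2$ points. The result is a random cubature for $\gamma_d$, so $h_m(\gamma_d)\le\log L+\log(m+2)$. For $m\le3$, the $2d$ signed coordinate vectors form such a formula. For $m\le5$, there are such formulas with $L=O(d^2)$ \cite{Kup}. This proves the upper bounds.

For the lower bounds, let $\nu$ be a purely atomic random cubature for $\gamma_d$, and let $k=\lfloor m/2\rfloor$. For $v\ne0$, integrating the polynomial $w\mapsto(w\cdot v/|v|)^{2k}$ against $\nu$ gives $\nu(\{v\})|v|^{2k}\le(2k-1)!!$. Using $\E\nu=\gamma_d$, Jensen's inequality and $\E|Z|^{-2}=1/(d-2)$, we obtain
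$$\E H(\nu)\ge k\,\E\log|Z|^2-\log(2k-1)!!\ge k\log(d-2)-\log(2k-1)!!\,.$$

Finally, let $m=1$. Let $v_*$ be a heaviest atom of $\nu$, with mass $w_*$. Since $\nu$ has mean zero, $w_*|v_*|\le\int_{v\ne v_*}|v|\,d\nu$. It follows that
$$\sqrt d\,(2w_*-1)\le\int\big||v|-\sqrt d\big|\,d\nu .$$
The right side has expectation at most $\sqrt2$, because $\E(|Z|-\sqrt d)^2\le\operatorname{Var}(|Z|^2)/d=2$. Therefore
$$\E H(\nu)\ge-\E\log w_*\ge-\log\E w_*\ge1-\log\big(1+\sqrt{2/d}\,\big).$$
This completes the proof. \qed

\section{Proof of Theorem \ref{rigid}}

By \eqref{ends}, $\epsilon$ is standard Gaussian. Both sides of \eqref{fourier0} are therefore entire in $\sigma$, and the equality holds for all $\sigma\in\mathbb C$. We may also differentiate $\E\phi(\Bx_0+\sigma\epsilon)=\E\phi(\Bx_0+\sigma Z)$ at $\sigma=0$. This gives
\begin{equation}\label{hier}
\int T_j(x)\cdot\nabla^j\phi(x)\,dq(x)=0,\qquad T_j(x)=\int v^{\otimes j}\,d\nu_x(v)-\E Z^{\otimes j},
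\end{equation}
for all $j\ge1$ and $\phi\in C_c^\infty(\R^d)$.

\medskip\noindent(a) By \eqref{ends}, for $q$-almost every $x$ the measure $\nu_x$ has mean zero and no atom at the origin. It cannot be a point mass.

\medskip\noindent(b) If $d=1$, the points $(\xi,\sigma\xi)$ with $\xi,\sigma\in\R$ are dense in $\R^2$. By \eqref{fourier0} and continuity, $(\Bx_0,\epsilon)$ and $(\Bx_0,Z)$ have the same characteristic function.

Suppose that the support of $q$ is compact and totally disconnected. Let $K$ be a relatively open and closed subset of it. Choose $\phi$ equal to a given homogeneous polynomial of degree $j$ near $K$, and equal to zero near the rest of the support. Then \eqref{hier} gives $\int_KT_j\,dq=0$. The Gaussian law is determined by its moments, so $\Pb(\Bx_0\in K,\ \epsilon\in B)=q(K)\,\Pb(Z\in B)$ for all Borel sets $B$. The sets $K$ form an algebra that generates the Borel sets of the support. Independence follows.

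\medskip\noindent(c) We use a determinant identity familiar from compensated compactness \cite{Tartar}. Put $C(x)=\int vv^T\,d\nu_x(v)$ and $T=q\,(C-I)$. The symmetric matrix field $T$ lies in $L^1\cap L^2$, because $q$ is bounded and $\E|\epsilon|^4<\infty$. Differentiating \eqref{fourier1} at $\sigma=0$ gives $\hat T(\xi)\xi=0$.

In the plane, this forces $\hat T(\xi)$ to be a scalar multiple of $\xi^\perp\otimes\xi^\perp$ for $\xi\ne0$. Hence $|\hat T|=|\tr\hat T|$, where the matrix norm is the Hilbert--Schmidt norm. By Plancherel's theorem,
$$\int\det T=\frac12\int\big((\tr T)^2-|T|^2\big)=0 .$$
Since $q$ is uniform, this says that $\E\det(C(\Bx_0)-I)=0$. Now $\det(C-I)=\det C-\tr C+1$ and $\E\tr C(\Bx_0)=2$. Therefore $\E\det C(\Bx_0)=1$. A mean-zero measure on at most two points has $\det C=0$, which proves (c).

\medskip\noindent(d) We use the following theorem of De Philippis and Rindler \cite[Theorem 1.1]{DR}. Suppose that a finite vector-valued Radon measure $\mu$ satisfies $\mathcal A\mu=0$, where $\mathcal A$ is a linear differential operator with constant coefficients and principal symbol $\mathbb A$. Then, for $|\mu|^s$-almost every $x$, there is a unit vector $\xi$ with $\mathbb A(\xi)\frac{d\mu}{d|\mu|}(x)=0$.

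Fix $n$, and take
$$\mu=(\mu_0,\dots,\mu_n)=(q,T_1q,\dots,T_nq),\qquad
\mathcal A\mu=\big(\nabla^{n-j}\operatorname{div}^j\mu_j\big)_{j=1}^n .$$
The operator is homogeneous of order $n$, and $\mathcal A\mu=0$ by \eqref{hier}. The measures $|\mu|$ and $q$ have the same null sets. Hence, for $q^s$-almost every $x$, the compact set
$$\{\xi:\ |\xi|=1,\ T_j(x)\cdot\xi^{\otimes j}=0\text{ for }1\le j\le n\}$$
is nonempty for every $n$. These sets decrease in $n$, so they have a common point $\xi$. Under $\nu_x$, all moments of $\xi\cdot v$ are then standard Gaussian moments, and they determine its law. In particular, $\nu_x$ has no atoms and $H(\nu_x)=\infty$.

\medskip\noindent(e) We use the FBI criterion for analyticity \cite[Section 6]{Sj}. Set
$$I_\lambda(y,\omega)=\int e^{-i\lambda\omega\cdot(x-y)-\lambda|x-y|^2/2}\,dq(x).$$
If $I_\lambda$ decays exponentially as $\lambda\to\infty$, uniformly for $y$ near $y_0$ and $\frac12\le|\omega|\le2$, then $q$ is a real analytic function near $y_0$.

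Taking $\sigma=i/\sqrt\lambda$ in \eqref{fourier0} gives
$$\hat q(\xi)=e^{-|\xi|^2/(2\lambda)}\,\E e^{i\xi\cdot(\Bx_0+i\epsilon/\sqrt\lambda)} .$$
Put $z=y-i\omega$, multiply by $(2\pi\lambda)^{-d/2}e^{-i\xi\cdot z-|\xi|^2/(2\lambda)}$, and integrate in $\xi$. Fubini's theorem applies because $\E e^{-\xi\cdot\epsilon/\sqrt\lambda}=e^{|\xi|^2/(2\lambda)}$. Writing $w^2=\sum_jw_j^2$ for complex vectors, we obtain
$$\E e^{-\lambda(\Bx_0-z)^2/2}=2^{-d/2}\,\E e^{-\lambda(\Bx_0+i\epsilon/\sqrt\lambda-z)^2/4}.$$
The left side equals $e^{\lambda|\omega|^2/2}I_\lambda(y,\omega)$. Thus
$$|I_\lambda(y,\omega)|\le2^{-d/2}e^{-\lambda|\omega|^2/2}\,\E\exp\Big(-\frac\lambda4|\Bx_0-y|^2+\frac14\big|\epsilon+\sqrt\lambda\,\omega\big|^2\Big).$$
Suppose that $|\epsilon|\le M$ on $\{\Bx_0\in W\}$ and that the ball of radius $\rho$ about $y$ lies in $W$. Split the expectation according to whether $\Bx_0$ is in this ball. Inside, use the bound $M$. Outside, use $\E e^{|\epsilon+\sqrt\lambda\omega|^2/4}=2^{d/2}e^{\lambda|\omega|^2/2}$. The result is
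$$|I_\lambda(y,\omega)|\le\exp\Big(-\frac{\lambda|\omega|^2}2+\frac{(M+\sqrt\lambda\,|\omega|)^2}4\Big)+e^{-\lambda\rho^2/4}.$$
Both terms decay exponentially, uniformly for $\frac12\le|\omega|\le2$ and locally uniformly for $y\in W$. Hence $q$ is real analytic in $W$. \qed

\end{document}
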